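\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proofclaim}{\noindent{\em Proof.}~}{\hfill$\diamond$\medskip}

\newcommand{\defproblem}[3]{\par\medskip\noindent\fbox{\begin{minipage}{0.97\textwidth}
#1\\ \textbf{Input:} #2\\ \textbf{Question:} #3\end{minipage}}\par\medskip}
\newcommand{\MS}{\textsc{Motivating Subgraph}\xspace}
\newcommand{\SMS}{\textsc{Simple Motivating Subgraph}\xspace}
\newcommand{\EP}{\textsc{Exact Plan}\xspace}
\newcommand{\eps}{\varepsilon}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}

\title{Time-inconsistent Planning:\\ A Trichotomy for Motivating Subgraphs on Minor-Closed Classes}
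\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent with present bias may abandon a task that is worth completing, and a task designer can sometimes prevent this by removing options. In the planning model of Kleinberg and Oren, the designer looks for a \emph{motivating subgraph} of a task graph. The problem is NP-complete, and Fomin and Str{\o}mme showed that it remains so when the subgraph may have only one branching vertex. This leaves the question of which task graphs are tractable.

We answer it for every class of underlying undirected graphs that is closed under topological minors, and so for every minor-closed class. For any fixed rational salience factor $b>1$, and unless $\mathrm{P}=\mathrm{NP}$, the problem has a polynomial algorithm exactly when the graphs of the class have polynomially many cycles. It has a pseudo-polynomial algorithm exactly when they have bounded treewidth. There are only two obstacles to polynomial time: the necklace behind the reduction of Fomin and Str{\o}mme, and a braid. For a fixed positive bound on the number of branching vertices, directed versions of these two graphs give a dichotomy for all classes of acyclic digraphs closed under subgraphs, smoothing and subdivision.

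We also take up the two issues with which Fomin and Str{\o}mme conclude. The problem is W[1]-hard in the number of branching vertices even if the reward and each edge weight are integers bounded by a constant. If a solution with an $\eps$-margin in all of the agent's decisions exists, then on graphs of bounded treewidth a motivating subgraph can be found in time polynomial in the input size and $1/\eps$. On all other classes closed under topological minors, this is NP-hard for some constant $\eps$.
\end{abstract}

\section{Introduction}

People enroll in courses that they do not finish, and start projects that they later drop, although nothing unforeseen has happened in between. Behavioral economics explains much of this by \emph{present bias}: effort that is due today weighs more than the same effort tomorrow~\cite{akerlof,odonoghue}. In Akerlof's version~\cite{akerlof}, the cost of the immediate step is multiplied by a \emph{salience factor}.

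Kleinberg and Oren~\cite{ko} let such an agent walk through a weighted acyclic digraph towards a reward. They observed that deleting edges can turn an agent who gives up into one who finishes, and asked how to find the right edges to delete. The following example shows why this is delicate.

\subsection{Example}

\begin{figure}[t]
\centering
\begin{tikzpicture}[->,>=stealth,
 v/.style={circle,draw,inner sep=0pt,minimum size=4.5mm,font=\small},
 o/.style={circle,fill,inner sep=1.3pt},
 l/.style={font=\scriptsize,auto,inner sep=1.5pt}]
\node[v](s) at (0,0){$s$}; \node[v](p) at (1,0){$p$};
\node[v](a) at (2.5,.8){$a$}; \node[v](h) at (5,.8){$h$}; \node[v](t) at (6.6,0){$t$};
\foreach \i/\x/\w in {1/1.8/1,2/3.3/3,3/4.8/5}{
 \node[o](x\i) at (\x,-.6){}; \node[o](z\i) at (\x+.5,-1.2){}; \node[o](y\i) at (\x+1,-.6){};
 \draw (x\i)--node[l]{\w}(y\i); \draw (x\i)--(z\i); \draw (z\i)--(y\i);}
\draw (s)--node[l]{6}(p); \draw (p)--(a); \draw (a)--node[l]{10}(h); \draw (h)--node[l]{20}(t);
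\draw (p)--node[l,swap]{3}(x1); \draw (y1)--(x2); \draw (y2)--(x3); \draw (y3)--node[l,swap]{21}(t);
\begin{scope}[xshift=7.9cm]
\node[v](S) at (0,0){$s$}; \node[v](P) at (.9,0){$p$};
\node[v](H) at (6.3,.6){$h$}; \node[v](T) at (7,0){$t$};
\foreach \i in {1,...,6}{\node[o](a\i) at (1+.75*\i,.6){}; \node[o](c\i) at (1+.75*\i,-.6){};}
\foreach \i/\j in {1/2,2/3,3/4,4/5,5/6}{\draw (a\i)--(a\j); \draw (c\i)--(c\j);}
\foreach \i/\j in {1/2,3/4,5/6}{\draw (a\i)--(c\j); \draw (c\i)--(a\j);}
\draw (S)--(P); \draw (P)--(a1); \draw (P)--(c1); \draw (a6)--(H); \draw (H)--(T); \draw (c6)--(T);
\end{scope}
\end{tikzpicture}
\caption{Left: Ada's course, which is the directed necklace $\vec N_3$. Edges without a label have weight $0$. Right: the directed braid $\vec B_3$.}
\label{fig:example}
\end{figure}

Ada values a certificate at $40$, and she counts the cost of her next step twice. Registering for the course costs $6$. After that she can do a project, whose three steps cost $0$, $10$ and $20$. She can instead attend a lecture of cost $3$, do up to three readings of costs $1$, $3$ and $5$, and sit an exam of cost $21$ (Figure~\ref{fig:example}, left). Her teacher decides which readings are required.

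Ada will never sit the exam, since on that day it feels like $42$. But if only the project is offered, she does not register, since $2\cdot6+30>40$. The teacher must therefore offer the exam as a plan that Ada will make and then drop. Suppose the required readings cost $x$ in total. For Ada to register we need $2\cdot 6+3+x+21\le40$. For her to switch to the project afterwards we need $2\cdot3+x+21>30$. Hence $x=4$, and the teacher has to solve an instance of \textsc{Subset Sum}.

This is the mechanism behind the hardness proof of Fomin and Str{\o}mme~\cite{fs}. It works on a very plain graph, so one might expect many other plain graphs to be hard for other reasons. We show that, among classes closed under topological minors, just one more family has to be excluded. It is shown on the right of Figure~\ref{fig:example}.

\subsection{Formal model}

We use the conventions of~\cite{fs}. An instance consists of an acyclic digraph $G$ on $n$ vertices without parallel edges, called the \emph{task graph}, non-negative rational edge weights $w$, distinct vertices $s$ and $t$, a rational reward $r>0$, and a salience factor $b$. Throughout, $b>1$ is an arbitrary fixed rational. Vertices that lie on no $s$-$t$ path play no role, and we delete them. We fix a topological order $\prec$, in which $s$ is then first and $t$ is last. The \emph{skeleton} of $G$ is its underlying undirected graph. We write $[m]=\{1,\dots,m\}$. When the weights are integers, $W$ denotes their sum.

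Let $H\subseteq G$ contain an $s$-$t$ path, and let $d_H(v)$ be the distance from $v$ to $t$ in $H$. The \emph{perceived cost} of an edge $uv$ of $H$ is $\zeta_H(uv)=b\cdot w(uv)+d_H(v)$. An agent at $u$ picks an out-edge of least perceived cost, breaking ties arbitrarily. She gives up if this cost exceeds $r$, and otherwise traverses the edge. The following definition also allows a margin in both of her decisions.

\begin{definition}[Motivating subgraph]
Let $0\le\eps<1$. An edge $uv$ of $H$ is \emph{$\eps$-acceptable} if $\zeta_H(uv)\le\zeta_H(uv')+\eps r$ for all edges $uv'$ of $H$. The subgraph $H$ is \emph{$\eps$-motivating} if, on every path of $\eps$-acceptable edges that starts at $s$, every edge has perceived cost at most $(1-\eps)r$. It is \emph{motivating} if it is $0$-motivating.
\end{definition}

Thus $H$ is motivating when the agent reaches $t$ however she breaks ties. A \emph{branching vertex} is a vertex with two or more out-edges.

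\defproblem{\SMS}{An instance $(G,w,s,t,r,b)$ and an integer $k\ge0$.}{Has $G$ a motivating subgraph with at most $k$ branching vertices?}

Without the bound $k$ (that is, with $k=n$) the problem is called \MS. Both problems are in NP, since a given subgraph can be tested in polynomial time~\cite{ak}.

A class of simple undirected graphs is \emph{closed under topological minors} if it contains a simple graph whenever one of its members contains a subdivision of that graph. Every minor-closed class has this property. To \emph{smooth} a vertex of degree two is to replace it and its edges by a single edge, provided that no parallel edges arise. In a digraph the vertex must have one in-edge and one out-edge.

\begin{definition}[Necklaces and braids]\label{def:nb}
Let $m\ge2$. The \emph{necklace} $N_m$ consists of disjoint triangles $x_iy_iz_i$, $i\in[m]$, and the edges $y_1x_2,\dots,y_{m-1}x_m,y_mx_1$. The \emph{braid} $B_m$ consists of two disjoint paths $a_1\dots a_{2m}$ and $c_1\dots c_{2m}$ and the edges $a_{2i-1}c_{2i}$ and $c_{2i-1}a_{2i}$, $i\in[m]$.

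The digraphs $\vec N_m$ and $\vec B_m$ consist of a \emph{middle part} with named vertices $a,a',c,c'$, four further vertices $s,p,h,t$, and the edges $sp$, $pa$, $pc$, $a'h$, $ht$ and $c't$.
\begin{itemize}
\item The middle part of $\vec N_m$ has a single vertex $a=a'$, the edges $x_iy_i$, $x_iz_i$, $z_iy_i$ for $i\in[m]$, and the edges $y_ix_{i+1}$ for $i<m$. Here $c=x_1$ and $c'=y_m$.
\item The middle part of $\vec B_m$ is $B_m$ with each edge directed towards the larger index. Here $a=a_1$, $a'=a_{2m}$, $c=c_1$ and $c'=c_{2m}$.
\end{itemize}
\end{definition}

\subsection{Previous work}

Kleinberg and Oren~\cite{ko} bound the extra cost of present bias in terms of excluded minors of the skeleton, and they describe the minimal motivating subgraphs. Tang et al.~\cite{tang} and Albers and Kraft~\cite{ak} prove that \MS is NP-complete. The latter also show that the best polynomial-time approximation ratio for the reward is $\Theta(\sqrt n)$ unless $\mathrm{P}=\mathrm{NP}$.

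Fomin and Str{\o}mme~\cite{fs} name two possible ways around this hardness, restricted graph classes and small parameters, and pursue the second. They solve \SMS in linear time for $k=0$ and prove it NP-complete for $k\ge1$. For integer weights they give an algorithm with running time $(nW)^{\Oh(k)}$, and they deduce W[1]-hardness from~\cite{ak,slivkins} with weights that grow with $k$. They close by asking whether this growth is necessary, and by proposing a margin in the agent's choices as a guard against rounding.

Belova et al.~\cite{belova24} study the related problem of steering the agent through prescribed edges with few edits. The work closest to ours is that of Belova, Dementiev, Ignatiev and Sagunov~\cite{belova26}. They solve the editing problem in time $|L|^{\Oh(\mathrm{tw})}$ times a polynomial, where $\mathrm{tw}$ is the treewidth of the skeleton and $L$ is the set of weights of paths ending in $t$. They obtain polynomial time for bounded feedback vertex number and for bounded tree-depth, and NP-hardness for treewidth two. Apart from the tie-breaking rule and the bound $k$, the pseudo-polynomial algorithm in Theorem~\ref{thm:main}(ii) below is theirs. The set $L$, however, can be exponentially large even for a ladder or a chain of triangles.

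On the graph-theoretic side, Ding~\cite{ding} characterized the minor-closed classes with polynomially many cycles.

\subsection{Our contribution}

Our main result classifies both problems on every class closed under topological minors.

\begin{theorem}\label{thm:main}
Let $\C$ be a class of graphs closed under topological minors, and consider task graphs whose skeleton is in $\C$. Exactly one of the following cases applies.
\begin{enumerate}
\item[(i)] $\C$ omits some necklace and some braid. Equivalently, the number of cycles of a graph in $\C$ is bounded by a polynomial in its number of vertices. Then \SMS, with $k$ part of the input, is solvable in polynomial time. The least sufficient reward can also be computed in polynomial time.
\item[(ii)] $\C$ has bounded treewidth and contains all necklaces or all braids. Then \MS is NP-complete, and so is \SMS for every fixed $k\ge1$. For integer weights, both are solvable in time polynomial in the input size and $W$.
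\item[(iii)] $\C$ has unbounded treewidth. Then \MS is NP-complete even if the weights and the reward are integers bounded by a constant depending only on $b$. Moreover, \SMS is W[1]-hard parameterized by $k$ for polynomially bounded integer weights.
\end{enumerate}
\end{theorem}

For example, the problems are polynomial on cacti and on graphs of pathwidth at most two, as these classes contain neither $N_3$ nor $B_3$. They are weakly NP-complete on outerplanar graphs and on graphs of pathwidth at most three, and strongly NP-complete on planar graphs of maximum degree three.

The algorithm in case (i) rests on a difference between the agent's two decisions. Whether she continues depends on her distance to $t$. This distance can take exponentially many values, but smaller is always better. Which edge she takes is not monotone in this way, but it depends only on differences of distances. We find a tree decomposition on whose bags the number of possible differences is controlled by the number of cycles.

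The skeleton ignores the directions of edges. For fixed $k$ we can take them into account, and no bound on the treewidth is then needed.

\begin{theorem}\label{thm:directed}
Let $\D$ be a class of acyclic digraphs closed under taking subgraphs, smoothing vertices and subdividing edges. If $\D$ omits $\vec N_m$ and $\vec B_m$ for some $m$, then \SMS on $\D$ is solvable in polynomial time for every fixed $k$. Otherwise it is NP-complete for every fixed $k\ge1$.
\end{theorem}

Next we turn to the question of~\cite{fs} about constant weights. If the \emph{sum} $W$ is constant, then $W$ branching vertices always suffice, and the problem is polynomial (see Section~\ref{sec:constant}). A constant bound on \emph{each} weight does not give fixed-parameter tractability, unless $\mathrm{FPT}=\mathrm{W[1]}$.

\begin{theorem}\label{thm:constant}
On general task graphs, \SMS is W[1]-hard parameterized by $k$, even if the reward and all edge weights are integers bounded by a constant depending only on $b$.
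\end{theorem}

Finally, a margin removes the hardness of case (ii), but not that of case (iii).

\begin{theorem}\label{thm:margin}
Let $\C$ be closed under topological minors, and consider task graphs whose skeleton is in $\C$. If $\C$ has bounded treewidth, then an algorithm running in time polynomial in the input size and $1/\eps$ finds a motivating subgraph with at most $k$ branching vertices whenever an $\eps$-motivating one with at most $k$ branching vertices exists. Otherwise there is a constant $\eps>0$ for which it is NP-hard to distinguish instances with an $\eps$-motivating subgraph from instances with no motivating subgraph.
\end{theorem}

\section{A trichotomy (proof of Theorem~\ref{thm:main})}

We first put solutions in a normal form. We then count cycles, give the algorithm, and prove the two hardness results.

\subsection{Plans}

A \emph{plan} is a set $T$ of edges containing exactly one out-edge $T(u)$ of each vertex $u\ne t$. Following $T$ from $u$ gives the \emph{plan path} from $u$ to $t$, whose weight we denote by $d_T(u)$. Two plan paths that meet stay together from there on. The \emph{loss} of an edge is
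\[
\ell_T(uv)=w(uv)+d_T(v)-d_T(u).
\]
A plan $T$ and an $s$-$t$ path $P$ form an \emph{$\eps$-valid pair} if every edge $uv$ of $P$ satisfies
\begin{align}
&b\cdot w(uv)+d_T(v)\le(1-\eps)r, \tag{V1}\label{V1}\\
&uv=T(u)\quad\text{or}\quad 0\le \ell_T(uv)<(b-1)\bigl(w(T(u))-w(uv)\bigr)-\eps r. \tag{V2}\label{V2}
\end{align}
For $\eps=0$ we just say \emph{valid}. The next lemma restates the structure theorem of Kleinberg and Oren~\cite{ko}, with a margin added.

\begin{lemma}\label{lem:normal}
There is an $\eps$-motivating subgraph with at most $k$ branching vertices if and only if there is an $\eps$-valid pair $(T,P)$ with $|P\setminus T|\le k$. For every such pair, $T\cup P$ is such a subgraph.
\end{lemma}

\begin{proof}
In a subgraph whose distances to $t$ are given by $d_T$, we have
\begin{equation}\label{eq:diff}
\zeta(T(u))-\zeta(uv)=(b-1)\bigl(w(T(u))-w(uv)\bigr)-\ell_T(uv).
\end{equation}
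Let $(T,P)$ be $\eps$-valid. All edges of $T\cup P$ have non-negative loss, so its distances are given by $d_T$. By \eqref{V2} and \eqref{eq:diff}, the only $\eps$-acceptable edge at a vertex of $P$ is the edge of $P$. By \eqref{V1}, $T\cup P$ is $\eps$-motivating. Its branching vertices are the tails of the edges in $P\setminus T$.

Conversely, let $H$ be $\eps$-motivating. For each $u\neq t$ that reaches $t$ in $H$, let $T(u)$ begin a shortest $u$-$t$ path of $H$. Choose the other edges of $T$ arbitrarily. Then $d_T=d_H$ wherever $d_H$ is finite. Build $P$ from $s$ as follows. At $u$, take $T(u)$ if it is $\eps$-acceptable in $H$, and otherwise take an edge of $H$ of least perceived cost. All edges of $P$ are $\eps$-acceptable, which gives \eqref{V1}. In the second case $u$ is a branching vertex of $H$, and \eqref{V2} follows from \eqref{eq:diff}.
\end{proof}

\subsection{Counting cycles}

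We need a version of Ding's characterization~\cite{ding} for topological minors. We do not claim it as new, but we include a short proof. It uses the following theorem of Alon.

\begin{proposition}[\cite{alon}]\label{prop:alon}
Let $\mathcal F$ be a family of subgraphs of a tree, each with at most $d$ components. If at most $\nu$ members of $\mathcal F$ can be pairwise vertex-disjoint, then some set of at most $2d^2\nu$ vertices meets all members.
\end{proposition}

\begin{lemma}\label{lem:cycles}
An $n$-vertex graph of treewidth at most $\omega$ that contains no subdivision of $N_m$ or $B_m$ has $n^{\Oh(\omega m^5)}$ cycles.
\end{lemma}

\begin{proof}
Fix a cycle $C$. A \emph{chord} is a path between two vertices of $C$ that has no edge and no inner vertex on $C$. A \emph{bead} is the union of a chord and one of the two paths of $C$ between its ends. Two vertex-disjoint chords \emph{cross} if their ends alternate on $C$, and their union is then a \emph{crossing}. There are no $m$ vertex-disjoint beads, since together with $C$ they would form a subdivision of $N_m$.

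\begin{claim}
There are no $16m^5$ vertex-disjoint crossings.
\end{claim}

\begin{proofclaim}
Suppose there are, and consider only their chords. Assume first that one of them, $\gamma$, is crossed by $4m^2$ others. The ends of $\gamma$ divide $C$ into paths $L$ and $R$. By the Erd\H{o}s--Szekeres theorem, $2m$ of the chords that cross $\gamma$ can be ordered so that their ends are monotone along both $L$ and $R$. For $i\in[m]$, join the $(2i-1)$-st and the $2i$-th of them through $R$. This gives $m$ disjoint beads of the cycle $L\cup\gamma$, and so a subdivision of $N_m$.

Hence each chord is crossed by fewer than $4m^2$ others. We can therefore greedily keep $2m^3$ crossings such that chords from different crossings do not cross. Delete one edge of $C$. Each remaining chord spans a subpath of the resulting path. No $m$ of these subpaths are vertex-disjoint, and as all their ends are distinct, no $m$ are edge-disjoint. So at most $m-1$ edges meet them all. Deleting these edges too leaves at most $m$ paths, none of which contains both ends of a remaining chord.

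Pick one chord from each remaining crossing. At least $2m\ge m+2$ of the picked chords join the same two paths $A$ and $A'$. They do not cross, so we can name them $\alpha_0,\dots,\alpha_{m+1}$ and orient $A$ and $A'$ such that they appear in this order along both. For $i\in[m]$, the partner $\beta_i$ of $\alpha_i$ crosses $\alpha_i$ but neither $\alpha_{i-1}$ nor $\alpha_{i+1}$. Its ends therefore lie on $A\cup A'$ between those of $\alpha_{i-1}$ and $\alpha_{i+1}$, one on each path. Thus for $i<j$ in $[m]$, the chord $\beta_i$ precedes $\alpha_j$, and $\alpha_i$ precedes $\beta_j$. Also $\beta_i$ precedes $\alpha_i$ on one of the two paths. So it precedes $\beta_j$ on that path, and hence on both. These $m$ crossings, together with $A$ and $A'$, contain a subdivision of $B_m$, a contradiction.
\end{proofclaim}

Take a tree decomposition of width at most $\omega$. The bags that meet a given bead or crossing form a subforest with at most two components. By Proposition~\ref{prop:alon}, some set $Z$ of $\Oh(\omega m^5)$ vertices meets all beads and crossings. Add a vertex $z$ of $C$ to $Z$. We show that $C$ is determined by $Z$ and the edges of $C$ incident with $Z$. There are $n^{\Oh(|Z|)}$ choices for these data, so the lemma follows.

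Suppose that a cycle $C'\ne C$ has the same edges incident with $Z$. Write $C-z=v_1\dots v_l$. Then $C'-z$ is a path from $v_1$ to $v_l$. It consists of edges of $C$ and of chords, and these chords avoid $Z$. It begins with $v_1\dots v_i$, followed by a chord to some $v_j$ with $j>i$. Since $Z$ meets every bead, it contains one of $v_{i+1},\dots,v_{j-1}$, and $C'-z$ must visit that vertex later. Let $v_{i'}$ be the last vertex of $C'-z$ with $i<i'<j$, and let $v_{j'}$ be the next vertex of $C$ that it visits. The vertices $v_1,\dots,v_i,v_j$ have been used, so $j'>j$, and $v_{j'}$ is reached by a chord. The two chords form a crossing that avoids $Z$, a contradiction.
\end{proof}

\subsection{An algorithm on differences of distances}

A \emph{fork} from $(u,v)$ is a pair $(A,B)$ of directed paths that start at $u$ and $v$ respectively, end at a common vertex, and are otherwise disjoint. A path may consist of one vertex. Let
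\[
\Delta(u,v)=\{w(A)-w(B)\mid (A,B)\text{ is a fork from }(u,v)\}.
\]

\begin{lemma}\label{lem:delta}
For every plan $T$ we have $d_T(u)-d_T(v)\in\Delta(u,v)$. The size of $\Delta(u,v)$ is at most the number of $u$-$v$ paths in the skeleton, and at most $2W+1$ for integer weights. The set can be computed in time polynomial in its size and the input size. The forks from $(u,v)$ can be listed in polynomial time per fork.
\end{lemma}

\begin{proof}
The plan paths from $u$ and $v$, up to their first common vertex, form a fork. The union of a fork is a $u$-$v$ path of the skeleton, and it determines the fork. This gives the first two statements.

For the others we always advance the earlier vertex, as in the pebbling argument of Fortune, Hopcroft and Wyllie~\cite{fhw}. If $u\prec v$, the forks from $(u,v)$ are obtained, each once, by putting an edge $ux$ in front of a fork from $(x,v)$. Indeed, $u$ precedes every vertex of the latter fork. Hence
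\[
\Delta(v,v)=\{0\},\qquad \Delta(u,v)=\bigcup_{ux\in E(G)}\bigl(w(ux)+\Delta(x,v)\bigr),\qquad \Delta(v,u)=-\Delta(u,v).
\]
Evaluate this recursion from $(u,v)$, storing the results. At most $n^2$ sets are met, and none is larger than $\Delta(u,v)$. Every vertex other than $t$ has an out-edge, so every branch of the recursion ends in a fork. This gives the listing.
\end{proof}

\begin{lemma}\label{lem:dp}
Suppose we are given a tree decomposition of the skeleton of width $\omega$, such that $|\Delta(u,v)|\le K$ whenever $u$ and $v$ share a bag. In time $(nK)^{\Oh(\omega)}$ times a polynomial in the input size, we can find an $\eps$-valid pair with $|P\setminus T|\le k$ or decide that there is none. For $\eps=0$ we can also compute the least reward for which there is one.
\end{lemma}

\begin{proof}
We may assume that no bag is empty. As the skeleton is connected, adjacent bags then intersect. Root the decomposition at a bag containing $t$. In each bag $X$ fix a vertex $o_X$, choosing $t$ in the root.

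A \emph{view} of $X$ gives each $u\in X$ a number $\delta(u)\in\Delta(u,o_X)$. It also gives each $u\in X\setminus\{t\}$ two labels: an out-edge $\tau(u)$, and a label $\alpha(u)$ that is an out-edge or $\bot$. The labels stand for the edges of $T$ and $P$ at $u$. We require that $\alpha(s)\ne\bot$ if $s\in X$. For each edge $uv$ with both ends in $X$, writing $\ell=w(uv)+\delta(v)-\delta(u)$, we also require:
\begin{itemize}
\item if $uv=\tau(u)$, then $\ell=0$;
\item if $uv=\alpha(u)$, then $v=t$ or $\alpha(v)\ne\bot$;
\item if $uv=\alpha(u)\ne\tau(u)$, then $0\le\ell<(b-1)(w(\tau(u))-w(uv))-\eps r$.
\end{itemize}
A bag has at most $(n^2K)^{\omega+1}$ views, and we can list them by Lemma~\ref{lem:delta}. Views of adjacent bags \emph{agree} if, on the intersection, their labels coincide and their numbers differ by a constant. Call $u$ \emph{deviating} if $\alpha(u)\notin\{\tau(u),\bot\}$.

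Suppose every bag has a view, and adjacent views agree. Going down from the root, we can shift the numbers of each bag so that they coincide with those of its parent. This gives a function $d$ on $V(G)$ with $d(t)=0$. By the first requirement, $d=d_T$ for the plan $T$ formed by the edges $\tau(u)$. Following $\alpha$ from $s$ gives an $s$-$t$ path $P$ that satisfies \eqref{V2}, and $|P\setminus T|$ is at most the number of deviating vertices. The pair satisfies \eqref{V1} if
\begin{equation}\label{eq:obj}
\max\{b\cdot w(uv)+d(v)\mid uv=\alpha(u)\}
\end{equation}
is at most $(1-\eps)r$. Conversely, let $(T,P)$ satisfy \eqref{V2}. It defines agreeing views, with $\alpha=\bot$ outside $P$ and $\delta(u)=d_T(u)-d_T(o_X)$. They have $|P\setminus T|$ deviating vertices, and \eqref{eq:obj} is the largest left-hand side in \eqref{V1}. So it suffices to minimize \eqref{eq:obj} over agreeing views with at most $k$ deviating vertices.

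For a bag $X$, a view $\varphi$ of $X$ and $j\le\min\{k,n\}$, consider all extensions of $\varphi$ to agreeing views of the subtree rooted at $X$, such that at most $j$ deviating vertices have their highest bag in this subtree. Each extension determines $d$ on the subtree up to a constant. Let $F[X,\varphi,j]$ be the minimum over these extensions of
\[
\max\{b\cdot w(uv)+d(v)-d(o_X)\mid uv=\alpha(u)\text{ lies in a bag of the subtree}\},
\]
where $\max\emptyset=-\infty$ and $\min\emptyset=\infty$.

The edges inside $X$ contribute a value determined by $\varphi$. A child $Y$ with an agreeing view $\psi$ and budget $j'$ contributes $F[Y,\psi,j']+\delta_\varphi(v)-\delta_\psi(v)$, where $v$ is any vertex of $X\cap Y$. Given $\varphi$, different children interact only through the budget. So we compute $F[X,\varphi,\cdot]$ by adding the children one at a time, taking the maximum of the contributions and minimizing over $\psi$ and $j'$. The least entry at the root is the minimum of \eqref{eq:obj}. For $\eps=0$ the table does not depend on $r$, and this entry is the least reward.
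\end{proof}

An arbitrary decomposition will not do. A ladder has few cycles, but exponentially many paths between its two ends, so these ends must not share a bag. We use minimal triangulations instead. A \emph{triangulation} of a graph is a chordal supergraph on the same vertices, and its new edges are \emph{fill edges}. It is \emph{minimal} if its set of fill edges is inclusion-minimal.

\begin{proposition}[\cite{rtl,ps}]\label{prop:tri}
A triangulation of a graph $\Gamma$ is minimal if and only if deleting any one fill edge destroys chordality. In a minimal triangulation, every fill edge lies in a clique $S$ such that $\Gamma-S$ has two components that each contain a neighbor of every vertex of $S$.
\end{proposition}

\begin{lemma}\label{lem:decomp}
Fix $\omega\geq 1$. Given a graph $\Gamma$ of treewidth at most $\omega$ with $c$ cycles, we can compute in polynomial time a tree decomposition of width at most $\omega$ in which any two vertices of a bag are joined by at most $(2c(\omega+1)+1)^{\omega}$ paths of $\Gamma$.
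\end{lemma}

\begin{proof}
Compute a decomposition of width at most $\omega$~\cite{bodlaender} and turn its bags into cliques. Delete fill edges one at a time for as long as chordality can be preserved. The result is a minimal triangulation whose cliques have at most $\omega+1$ vertices. We return its clique tree.

Let $u\neq v$ share a bag. If $uv$ is an edge of $\Gamma$, every other $u$-$v$ path forms a cycle with it, so there are at most $c+1$ paths. Otherwise $uv$ is a fill edge, and we take $S$ from Proposition~\ref{prop:tri}. For distinct $x,y\in S$, fix $x$-$y$ paths $Q_1$ and $Q_2$ through the two components. An $x$-$y$ path with no inner vertex in $S$ meets at most one component of $\Gamma-S$, so it forms a cycle with $Q_1$ or with $Q_2$. Hence there are at most $2c$ such paths. Every $u$-$v$ path is a concatenation of at most $|S|-1\le\omega$ paths of this kind, and there are at most $2c|S|$ choices for each.
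\end{proof}

\subsection{Hardness on necklaces and braids}

For necklaces, the next lemma is the reduction of Fomin and Str{\o}mme~\cite{fs}, adapted to maximum degree three. In a braid, the route that the agent takes and the route that she only plans to take must be chosen together. We treat both graphs at once.

\begin{lemma}\label{lem:weak}
\MS, and \SMS for every fixed $k\ge1$, are NP-hard on directed necklaces, and also on directed braids.
\end{lemma}

\begin{proof}
We reduce from \textsc{Subset Sum}~\cite{karp} with $m\ge 2$ positive integers and a positive target that is at most their sum. Let $\theta=1-1/b$. Multiply the numbers and the target by the rational $\delta$ that makes the numbers sum to $X=\theta^2/(8b)$. Then $\delta\le X$, and all subset sums and the scaled target $S^*$ are multiples of $\delta$.

For necklaces, take $\vec N_m$, put the $i$-th number on the edge $x_iy_i$, and let $\lambda=0$. For braids, take $\vec B_{m+1}$, put the $i$-th number on the edge $c_{2i}c_{2i+1}$, and let $\lambda=1$. The other middle edges have weight $0$. Both graphs have the following property.
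\begin{quote}
$(*)$ If a $c$-$c'$ path of weight $S$ is disjoint from an $a$-$a'$ path, then $S$ is a subset sum and the second path has weight $\lambda(X-S)$. Every subset sum occurs in this way.
\end{quote}
For the necklace this is clear. In the braid, exactly one of the two paths uses $c_{2i}c_{2i+1}$. The first $m$ crossings let us decide freely which one does, and the last crossing lets both paths end correctly.

Let $r=b$, and put
\[
f=\frac{\theta/2+\lambda(X-S^*)-S^*+\delta/2}{b},\qquad D=f+S^*+1+\frac\theta2 .
\]
The remaining weights are
\[
w(sp)=\frac{b-D}{b},\quad w(pa)=0,\quad w(pc)=f,\quad w(a'h)=\theta,\quad w(ht)=1,\quad w(c't)=1+\frac\theta2 .
\]
We have $f>0$ since $S^*\le X<\theta/2$. Also $f+S^*\le\theta/(2b)+3X<\theta/(2b)+\theta^2/2=\theta/2$. Hence $D<1+\theta\le b$, and all weights are non-negative.

Take two paths as in $(*)$, and extend them to an \emph{upper route} from $p$ to $t$ through $a$ and a \emph{lower route} through $c$. Seen from $p$, the perceived cost of the lower route minus that of the upper route is
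\begin{equation}\label{eq:gap}
\Bigl(bf+S+1+\frac\theta2\Bigr)-\bigl(\lambda(X-S)+1+\theta\bigr)=(1+\lambda)(S-S^*)+\frac\delta2 .
\end{equation}

Suppose $S^*$ is a subset sum. Keep the edge $sp$ and two routes with $S=S^*$. Only $p$ is a branching vertex. Its distance to $t$ is $D$, so $\zeta(sp)=r$. By \eqref{eq:gap} the agent takes the upper route. Until she reaches $a'$, her perceived cost is at most $bX+1+\theta\le b\theta^2+1+\theta=b$. On the last two edges it is $b\theta+1=b$ and $b$. So the subgraph is motivating.

Conversely, suppose there is a motivating subgraph with any number of branching vertices, and let $(T,P)$ be a valid pair. By \eqref{V1}, $P$ avoids the edge $c't$, so it passes through $a'$. We show, backwards along $P$, that the plan path from every middle vertex of $P$ passes through $a'$. Let $uv$ be a middle edge of $P$, and suppose this holds for $v$ but not for $u$. Then $T(u)$ is a middle edge other than $uv$, and
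\[
\ell_T(uv)\ge(1+\theta)-\Bigl(X+1+\frac\theta2\Bigr)=\frac\theta2-X>(b-1)X\ge(b-1)\,w(T(u)),
\]
contrary to \eqref{V2}.

By \eqref{V1} for the edge $sp$, we have $d_T(p)\le D<1+\theta$. So the plan path from $p$ avoids $a'$, and $T$ and $P$ leave $p$ by different edges. By \eqref{V2} the edge of $T$ is the heavier one. Thus $T$ uses $pc$ and $P$ uses $pa$. The plan paths from $c$ and $a$ end with different edges, so they meet only at $t$, and $(*)$ yields a subset sum $S$. Now $d_T(p)\le D$ gives $S\le S^*$. By \eqref{V2} and \eqref{eq:diff}, the quantity \eqref{eq:gap} is positive, which gives $S\ge S^*$.
\end{proof}

\subsection{Hardness on planar graphs}

Our remaining reductions go through an auxiliary problem.

\defproblem{\EP}{An acyclic digraph $F$ with a vertex $t$ that all vertices reach, distinct sources $s_1,\dots,s_k$, and edge weights and targets $\gamma_1,\dots,\gamma_k$ in $\{0,\dots,M\}$, where $M\geq 1$ is given in unary.}{Is there a plan $T$ in $F$ with $d_T(s_j)=\gamma_j$ for all $j\in[k]$?}

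As in~\cite{ak}, we let the agent walk along a main path from which shortcuts lead into $F$. Let $f=(b+\frac12)/(b-1)$, and let $D$ be the least integer with $b(D-f-M)>D+b+\frac12$. Then $D=\Oh(M)$. Add to $F$ a \emph{spine} $s=u_0,u_1,\dots,u_{k+1+D}=t$ whose edges have weight $1$. For $j\in[k]$ add a vertex $g_j$ and two edges with
\[
w(u_jg_j)=f,\qquad w(g_js_j)=D-f-\gamma_j .
\]
Call the resulting task graph $G_F$, and let $r=D+b+\frac12$. After multiplication by a constant that depends only on $b$, the weights and the reward become integers of size $\Oh(M)$.

\begin{lemma}\label{lem:spine}
If $F$ is a yes-instance, then $G_F$ has a $\frac1{3r}$-motivating subgraph with at most $k$ branching vertices. Otherwise $G_F$ has no motivating subgraph.
\end{lemma}

\begin{proof}
Given a solution $T$, keep $T$ and all the added edges. Each of $u_1,\dots,u_{k+1}$ is then at distance $D$ from $t$. Every spine edge has perceived cost at most $D+b=r-\frac12$, while $\zeta(u_jg_j)=(b-1)f+D=r$. This proves the first statement.

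Conversely, let $(T,P)$ be a valid pair in $G_F$. Since $b\cdot w(g_js_j)>r$, the path $P$ is the spine. Each $d_T(u_j)$ is an integer, and $d_T(u_{k+1})=D$. Suppose that $j\in[k]$ and $d_T(u_{j+1})=D$. By \eqref{V1} for $u_{j-1}u_j$ we have $d_T(u_j)\le D$, so $T(u_j)=u_jg_j$. By \eqref{V2} for $u_ju_{j+1}$ we have
\[
1+D-d_T(u_j)<(b-1)(f-1)=\tfrac32 .
\]
Hence $d_T(u_j)=D$, which means $d_T(s_j)=\gamma_j$. By downward induction this holds for all $j\in[k]$.
\end{proof}

In the plane, a shortcut can interact only with its two neighbors. Those interactions still suffice to pass a whole vector from one shortcut to the next.

\begin{lemma}\label{lem:planar}
Let $Ax=y$ be a system of $q$ equations in $m$ variables whose entries are integers in $\{0,\dots,M_0\}$, given in unary. In polynomial time we can construct an instance $F$ of \EP with $k=2q$ and $M=2M_0+1$ that is a yes-instance if and only if the system has a solution in $\{0,1\}^m$. The skeleton of $G_F$ is planar and has maximum degree three.
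\end{lemma}

\begin{proof}
List the system twice, so that $A_{q+j}=A_j$ and $y_{q+j}=y_j$ for $j\in[q]$. Create \emph{junctions} $J_{i,j}$ for $0\le i\le m$ and $j\in[k]$, and \emph{slots} $S_{i,j}$ for $i\in[m]$ and $0\le j\le k$. For $i\in[m]$ and $j\in[k]$ add the two paths
\[
J_{i-1,j}\to S_{i,j-1}\to J_{i,j}\qquad\text{and}\qquad J_{i-1,j}\to S_{i,j}\to J_{i,j}.
\]
The edge $J_{i-1,j}S_{i,j}$ has weight $2A_{j,i}$. Add a path $e_1\dots e_k\,t$, and for $j\in[k]$ an \emph{exit} $J_{m,j}e_j$ of weight $j\bmod2$. All other weights are $0$. Let $s_j=J_{0,j}$ and $\gamma_j=2y_j+(j\bmod 2)$.

Given a solution $x$, lead the $j$-th path through $J_{0,j},\dots,J_{m,j}$, using the slot $S_{i,j-1+x_i}$ in step $i$. These paths are disjoint up to their exits, so they extend to a plan. This plan meets all targets.

Conversely, let a plan meet all targets, and let $R_j$ be the plan path from $s_j$. By parity, $R_j$ and $R_{j+1}$ use different exits, so they share no junction or slot. We claim that $R_j$ contains $J_{i,j}$ for all $i$ and $j$. Suppose this holds for $i-1$. Then $R_j$ contains some $J_{i,\pi(j)}$ with $|\pi(j)-j|\le1$, and $\pi(j)\ne\pi(j+1)$. If $\pi(j)>\pi(j+1)$, then $\pi(j)=j+1$ and $\pi(j+1)=j$, and both paths use $S_{i,j}$. So $\pi\colon[k]\to[k]$ is strictly increasing, and it is the identity.

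Let $x^j_i=1$ if $R_j$ uses $S_{i,j}$, and $x^j_i=0$ otherwise. The targets give $A_jx^j=y_j$. If $R_j$ uses $S_{i,j}$, then $R_{j+1}$ must use $S_{i,j+1}$. Hence $x^1\le x^2\le\dots\le x^{2q}$ in every coordinate. As $A$ is non-negative, for $j\in[q]$ we get
\[
y_j=A_jx^j\le A_jx^q\le A_jx^{q+j}=y_j .
\]
So $x^q$ solves the system.

For planarity, draw $J_{i,j}$ at $(2i,-2j)$ and $S_{i,j}$ at $(2i-1,-2j-1)$. For $j\in[k]$, draw $u_j$, $g_j$ and $e_j$ at height $-2j$, with first coordinates $-2$, $-1$ and $2m+1$. Put $s$ above $u_1$ and $t$ below $e_k$, and let the rest of the spine pass below the drawing. Only junctions and slots can have degree four, with two edges entering from the left and two leaving to the right. Split each such vertex into a left and a right half, joined by an edge of weight $0$. This preserves planarity, and it changes neither the plans nor their weights.
\end{proof}

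\begin{lemma}\label{lem:strong}
The hardness statements of Theorem~\ref{thm:main}(iii) hold for planar skeletons of maximum degree three.
\end{lemma}

\begin{proof}
We combine Lemmata~\ref{lem:spine} and~\ref{lem:planar}. The NP-complete problem \textsc{Exact Cover}~\cite{karp} is a system with $M_0=1$. It gives $M=3$, and so constant weights and a constant reward.

For W[1]-hardness we use \textsc{Multicolored Clique}~\cite{cygan}, with color classes $V_1,\dots,V_\kappa$. Give the vertices distinct numbers $\nu(v)\in[N]$. Take a variable for each vertex and for each edge between different classes. Require that the variables of each class sum to $1$, and that those of the edges between each two classes sum to $1$. For each ordered pair $i\ne j$ require
\[
\sum_{\text{edges }uv:\ u\in V_i,\ v\in V_j}\nu(u)\,x_{uv}+\sum_{u\in V_i}(N-\nu(u))\,x_u=N .
\]
This says that the chosen edge between $V_i$ and $V_j$ ends in the chosen vertex of $V_i$. So the solutions correspond to the multicolored cliques. There are $\Oh(\kappa^2)$ equations, and $M_0=N$.
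\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The graphs that exclude a fixed planar minor have bounded treewidth~\cite{rs}, and a minor of maximum degree three is also a topological minor. So if $\C$ has unbounded treewidth, it contains all planar graphs of maximum degree three, and in particular all necklaces. It follows that the three cases are exclusive and exhaustive, and Lemma~\ref{lem:strong} proves (iii).

The graph $N_m$ has $3m$ vertices and at least $2^m$ cycles. The graph $B_m$ has $4m$ vertices and at least $2^{m-2}$ cycles, since a cycle that turns around in the first and last crossing can pass each other crossing in two ways. So a class with polynomially many cycles omits a necklace and a braid. Conversely, suppose that $\C$ omits a necklace and a braid. It then omits all larger ones and has bounded treewidth, so it has polynomially many cycles by Lemma~\ref{lem:cycles}. Lemmata~\ref{lem:decomp} and~\ref{lem:delta} give a decomposition of bounded width with $K=n^{\Oh(1)}$. Lemmata~\ref{lem:dp} and~\ref{lem:normal} now prove (i).

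For the algorithm in (ii), use Lemma~\ref{lem:dp} with $K=2W+1$. For the hardness, by Lemma~\ref{lem:weak} it suffices to see that the skeletons of $\vec N_m$ and $\vec B_m$ are topological minors of $N_{m+2}$ and $B_{m+2}$, respectively. In $N_{m+2}$, delete the edges $x_{m+1}y_{m+1}$ and $z_{m+2}y_{m+2}$, and smooth $y_{m+2}$. In $B_{m+2}$, delete the edge $c_1c_2$ and the vertex $c_{2m+4}$, and smooth $a_1$, $c_2$ and $c_{2m+3}$.
\end{proof}

\section{A directed dichotomy (proof of Theorem~\ref{thm:directed})}

A \emph{spindle} is a pair $(A,B)$ of distinct, internally disjoint directed paths with a common first vertex $p\ne s$ and a common last vertex $q$. Each change of plan gives a spindle, formed by the old plan and the new one. Spindles take over the role that cycles had above.

\begin{lemma}\label{lem:spindles}
If $\D$ is as in Theorem~\ref{thm:directed} and omits $\vec N_m$ and $\vec B_m$, then a task graph in $\D$ has $n^{\Oh(m)}$ spindles.
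\end{lemma}

\begin{proof}
Fix a spindle $(A,B)$ from $p$ to $q$. A \emph{jump} is a directed path between two vertices of $(A\cup B)-\{p,q\}$ that has no edge and no inner vertex in $A\cup B$. An \emph{ear} is a jump with both ends on $A$ or both on $B$. A \emph{swap} consists of two disjoint jumps, one from $x\in A$ to $y\in B$ and one from $x'\in B$ to $y'\in A$, such that $x\prec y'$ and $x'\prec y$. The \emph{span} of a jump or swap is the closed interval of $\prec$ from its first to its last vertex.

Suppose that $3m$ ears and swaps have pairwise disjoint spans. Then $m$ of them are ears on $A$, or $m$ are ears on $B$, or $m$ are swaps. Take these together with the spindle and an in-edge of $p$, which exists since $p\ne s$. The resulting digraph has a common subdivision with $\vec N_m$ or with $\vec B_m$. By the closure properties, one of these two is in $\D$, a contradiction.

Spans are intervals, so there is a set $Z$ of at most $3m+2$ vertices that contains $p$ and $q$ and meets the span of every ear and every swap. Say that an edge $uv$ \emph{covers} $z$ if $u\preceq z\preceq v$. Record $p$, $q$ and $Z$, and separately for $A$ and $B$ the edges that cover a vertex of $Z$. A path has at most two edges covering a given vertex, so there are $n^{\Oh(m)}$ possible records. We show that no other spindle $(A',B')$ has the same record.

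Suppose it does, and say $A'\ne A$. The edges of $A'\cup B'$ outside $A\cup B$ cover no vertex of $Z$. They therefore form jumps of $(A,B)$ whose spans avoid $Z$, and none of these jumps is an ear. The path $A'$ starts with the first edge of $A$. It follows $A$ up to some vertex $x$, and then jumps to a vertex $y\in B$. The path $B'$ starts with the first edge of $B$ and avoids $y$. So it leaves $B$ at some $x'\prec y$, and jumps to a vertex $y'\in A$. Since $y'\notin A'$, we have $x\prec y'$. The two jumps form a swap. Their spans overlap, so the span of the swap avoids $Z$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:directed}]
A directed necklace or braid can be obtained from any larger one by deleting and smoothing. So if there is no $m$ as in the theorem, $\D$ contains all directed necklaces or all directed braids, and Lemma~\ref{lem:weak} applies.

Otherwise we proceed as follows. A spindle consists of two edges $pu$ and $pv$ and a fork from $(u,v)$. By Lemmata~\ref{lem:delta} and~\ref{lem:spindles}, we can therefore list all spindles in polynomial time. We try every set of at most $k$ of them. Let $K_1,\dots,K_j$ be the weak components of their union, sorted by their first vertices. Let $p_i$ and $q_i$ be the first and last vertex of $K_i$, and put $q_0=s$ and $p_{j+1}=t$. Discard the set unless $q_i\prec p_{i+1}$ for all $i<j$.

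For $i=j,j-1,\dots,0$, let $D_{i+1}$ be the distance from $p_{i+1}$ to $t$ in the graph built so far. Among the $q_i$-$p_{i+1}$ paths that are motivating on their own for the reward $r-D_{i+1}$, add a shortest one. (If $q_j=t$, the first path added is trivial.) The algorithm of Fomin and Str{\o}mme~\cite{fs} for $k=0$ finds such a path in linear time or reports that there is none, in which case we discard the set. We accept if the final graph is motivating and has at most $k$ branching vertices. There are $n^{\Oh(mk)}$ sets to try.

It remains to show that a yes-instance is accepted. Take a valid pair $(T,P)$ with $|P\setminus T|\le k$. We may assume that $T(s)$ is the first edge of $P$, since resetting $T(s)$ affects no later edge. Let $H$ be the part of $T\cup P$ reachable from $s$. The edges of $T$ in $H$ form a spanning tree of $H$. The fundamental cycle of an edge $uv\in P\setminus T$ consists of $uv$ and the plan paths from $u$ and $v$ up to their first common vertex, so it is a spindle. Consider the iteration that tries these spindles. All other edges of $H$ are bridges, and every edge of $H$ lies on an $s$-$t$ path of $H$. Hence $H$ is a chain $Q_0,K_1,Q_1,\dots,K_j,Q_j$, where $Q_i$ is a path from $q_i$ to $p_{i+1}$.

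By downward induction, $D_{i+1}\le d_H(p_{i+1})$. Indeed, this inequality makes $Q_i$ a candidate in step $i$, so the path that is added is no longer than $Q_i$. The added path lies between $q_i$ and $p_{i+1}$ in the order $\prec$, so it meets the rest of the graph only in its ends. The final graph thus has the same branching vertices as $H$. The agent traverses the added paths by construction. Inside each $K_i$, all perceived costs are those of $H$ minus a common non-negative amount. So she makes the same choices there as in $H$, and she does not give up.
\end{proof}

\section{Constant weights (proof of Theorem~\ref{thm:constant})}\label{sec:constant}

We first justify the remark on constant total weight. By \eqref{V2}, $w(T(u))>0$ for every edge $uv\in P\setminus T$. For integer weights this gives $|P\setminus T|\le W$. So we may assume $k\le W$, and the $(nW)^{\Oh(k)}$ algorithm of~\cite{fs} is polynomial for constant $W$.

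The reduction of Albers and Kraft~\cite{ak} keeps $k$ shortcuts apart by giving them $k$ different final weights. We have only a constant number of weights, and shortcuts with the same final weight are free to merge. We use a two-row selector in the style of Slivkins~\cite{slivkins}, arranged so that only neighboring paths need to be kept apart.

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
By Lemma~\ref{lem:spine}, it suffices to show that \EP with $M=3$ is W[1]-hard parameterized by $k$. We reduce from finding a clique of size $\kappa$ in a graph on the vertex set $[N]$, see~\cite{cygan}. For $i,j\in[\kappa]$, let $E_{ij}\subseteq[N]^2$ be equality if $i=j$, and adjacency otherwise. A clique exists if and only if there are $v_1,\dots,v_\kappa,v'_1,\dots,v'_\kappa$ with $(v_i,v'_j)\in E_{ij}$ for all $i$ and $j$.

A \emph{selector} has an upper path through vertices $U(v,j)$ and a lower path through vertices $L(v,j)$, where $(v,j)$ runs through $[N]\times[\kappa]$ in lexicographic order. The vertices with first index $v$ form \emph{block} $v$. The upper path is preceded by a \emph{start} $U(0,\kappa)$, and the lower path is followed by an \emph{end} $L(N+1,1)$. For all $v\in[N]$ and $j\in[\kappa]$ there is a \emph{rung} $U(v,j)\to L(v,j)$. For all $v\in[N]$ there is a \emph{bypass} $U(v-1,\kappa)\to L(v+1,1)$.

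Take $\kappa$ left selectors, $\kappa$ right selectors, and a vertex $t$. Join the end of each left selector to $t$ by an edge of weight $0$, and make its start a source with target $0$. Do the same for the right selectors, with weight $1$ and target $1$. For $i,j\in[\kappa]$, add a source $s_{ij}$ with target $\gamma_{ij}=2+((i+j)\bmod2)$, and the following edges:
\begin{itemize}
\item from $s_{ij}$ to $U(v,j)$ in left selector $i$, for all $v\in[N]$;
\item from $L(v,j)$ in left selector $i$ to $U(v',i)$ in right selector $j$, for all $(v,v')\in E_{ij}$;
\item from $L(v',i)$ in right selector $j$ to $t$, with weight $\gamma_{ij}$, for all $v'\in[N]$.
\end{itemize}
All edges that do not end in $t$ have weight $0$. The digraph is acyclic and has $k=\kappa^2+2\kappa$ sources.

Suppose suitable $v_i$ and $v'_j$ exist. Lead the path of left selector $i$ over the bypass of block $v_i$, and that of right selector $j$ over the bypass of block $v'_j$. Lead the path from $s_{ij}$ over the rung $(v_i,j)$ of left selector $i$, and then over the rung $(v'_j,i)$ of right selector $j$. These paths meet only at $t$, so they extend to a plan that meets all targets.

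Conversely, let a plan meet all targets. The weight of a path to $t$ is the weight of its last edge. So plan paths from sources with different targets meet only at $t$. Also, the plan path from the start of a selector, which we call its \emph{own path}, must run to the end of that selector. Let $R_{ij}$ be the plan path from $s_{ij}$.

\begin{claim}
Let paths $R_1,\dots,R_\kappa$ to $t$ pass through a selector and avoid its own path there. Suppose that each $R_j$ enters at a vertex $U(\cdot,j)$, and that $R_j$ and $R_{j+1}$ meet only at $t$ for $j<\kappa$. Then there is $v\in[N]$ such that every $R_j$ enters at $U(v,j)$ and leaves from $L(v,j)$.
\end{claim}

\begin{proofclaim}
A path can leave the selector only from a lower vertex, so each $R_j$ must descend. If the own path used a rung, it would occupy the upper path up to that rung and the lower path from that rung on. Then no $R_j$ could descend. So the own path uses the bypass of some block $v$. It occupies the upper vertices before block $v$ and the lower vertices after it. Hence each $R_j$ enters at $U(v,j)$ and descends by a rung of block $v$. For $j<\kappa$ the vertex $U(v,j+1)$ is on $R_{j+1}$, so every $R_j$ descends at once to $L(v,j)$. The next lower vertex is on $R_{j+1}$ or on the own path, so $R_j$ leaves from $L(v,j)$.
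\end{proofclaim}

Apply the claim to $R_{i1},\dots,R_{i\kappa}$ in left selector $i$, and call the resulting block $v_i$. It follows that $R_{ij}$ enters right selector $j$ at a vertex $U(\cdot,i)$. So we can apply the claim to $R_{1j},\dots,R_{\kappa j}$ in right selector $j$, and we call the resulting block $v'_j$. The edge by which $R_{ij}$ passes from left to right shows that $(v_i,v'_j)\in E_{ij}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:margin}}

Suppose $\C$ has unbounded treewidth. The reduction from \textsc{Exact Cover} in Lemma~\ref{lem:strong} has $M=3$. The margin in Lemma~\ref{lem:spine} is then a constant that depends only on $b$, which proves the hardness statement.

Now suppose $\C$ has bounded treewidth, and let $H$ be $\eps$-motivating with at most $k$ branching vertices. We may delete all edges of weight greater than $r$. Indeed, the $\eps$-acceptable edges that the agent can reach have perceived cost at most $r$, so their perceived costs do not change, while those of other edges can only grow.

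Round every weight down to a multiple of $\eta=\eps r/(4bn)$. In every subgraph, each finite perceived cost changes by at most $(b+n-2)\eta\le\eps r/4$. Consider a subgraph that is $\eps'$-motivating for one of the two weight functions, where $\eps'\ge\eps/2$. An edge that is $(\eps'-\eps/2)$-acceptable for the other function is $\eps'$-acceptable for this one. So the subgraph is $(\eps'-\eps/2)$-motivating for the other function.

In particular, $H$ is $\eps/2$-motivating for the rounded weights. In units of $\eta$, these are integers with sum $\Oh(n^3/\eps)$. By Lemmata~\ref{lem:normal}, \ref{lem:delta} and~\ref{lem:dp}, we find within the stated time a subgraph with at most $k$ branching vertices that is $\eps/2$-motivating for the rounded weights. It is motivating for the original weights. \qed

\section{Conclusion and further work}

On classes closed under topological minors, and unless $\mathrm{P}=\mathrm{NP}$, the number of cycles decides whether motivating subgraphs can be found in polynomial time. The treewidth decides whether small weights or a margin make the problem tractable (Theorems~\ref{thm:main} and~\ref{thm:margin}). For a fixed number of branching vertices we obtained a directed counterpart (Theorem~\ref{thm:directed}). When this number is the parameter, the problem is W[1]-hard even for constant weights (Theorem~\ref{thm:constant}).

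Three questions remain. First, which classes of \emph{digraphs} are tractable when $k$ is unbounded? The treewidth of the skeleton is not the right measure there. Task graphs whose directed paths have bounded length can have any treewidth, and yet their minimal motivating subgraphs have bounded size. Second, our W[1]-hardness proofs give either planarity or constant weights. Is \SMS fixed-parameter tractable under both restrictions together? Third, for which classes in case (ii) of Theorem~\ref{thm:main} does the least reward have an approximation scheme when no margin is promised?

\begin{thebibliography}{99}

\bibitem{akerlof}
George~A. Akerlof.
\newblock Procrastination and obedience.
\newblock {\em American Economic Review}, 81(2):1--19, 1991.

\bibitem{odonoghue}
Ted O'Donoghue and Matthew Rabin.
\newblock Doing it now or later.
\newblock {\em American Economic Review}, 89(1):103--124, 1999.

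\bibitem{ko}
Jon Kleinberg and Sigal Oren.
\newblock Time-inconsistent planning: A computational problem in behavioral economics.
\newblock {\em Communications of the ACM}, 61(3):99--107, 2018. arXiv:1405.1254.

\bibitem{fs}
Fedor~V. Fomin and Torstein J.\,F. Str{\o}mme.
\newblock Time-inconsistent planning: Simple motivation is hard to find.
\newblock In {\em Proceedings of AAAI}, 2020. arXiv:1911.07536.

\bibitem{ak}
Susanne Albers and Dennis Kraft.
\newblock Motivating time-inconsistent agents: A computational approach.
\newblock {\em Theory of Computing Systems}, 63(3):466--487, 2019.

\bibitem{tang}
Pingzhong Tang, Yifeng Teng, Zihe Wang, Shenke Xiao, and Yichong Xu.
\newblock Computational issues in time-inconsistent planning.
\newblock In {\em Proceedings of AAAI}, 2017.

\bibitem{slivkins}
Aleksandrs Slivkins.
\newblock Parameterized tractability of edge-disjoint paths on directed acyclic graphs.
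\newblock {\em SIAM Journal on Discrete Mathematics}, 24(1):146--157, 2010.

\bibitem{belova24}
Tatiana Belova, Yuriy Dementiev, Fedor~V. Fomin, Petr~A. Golovach, and Artur Ignatiev.
\newblock How to guide a present-biased agent through prescribed tasks?
\newblock arXiv:2408.13675, 2024.

\bibitem{belova26}
Tatiana Belova, Yuriy Dementiev, Artur Ignatiev, and Danil Sagunov.
\newblock Structural approach to guiding a present-biased agent.
\newblock arXiv:2601.07763, 2026.

\bibitem{ding}
Guoli Ding.
\newblock Bounding the number of circuits of a graph.
\newblock {\em Combinatorica}, 16, 1996. doi:10.1007/BF01261319.

\bibitem{alon}
Noga Alon.
\newblock Covering a hypergraph of subgraphs.
\newblock {\em Discrete Mathematics}, 257(2--3):249--254, 2002.

\bibitem{fhw}
Steven Fortune, John Hopcroft, and James Wyllie.
\newblock The directed subgraph homeomorphism problem.
\newblock {\em Theoretical Computer Science}, 10(2):111--121, 1980.

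\bibitem{rtl}
Donald~J. Rose, Robert~E. Tarjan, and George~S. Lueker.
\newblock Algorithmic aspects of vertex elimination on graphs.
\newblock {\em SIAM Journal on Computing}, 5(2):266--283, 1976.

\bibitem{ps}
Andreas Parra and Petra Scheffler.
\newblock Characterizations and algorithmic applications of chordal graph embeddings.
\newblock {\em Discrete Applied Mathematics}, 79:171--188, 1997.

\bibitem{bodlaender}
Hans~L. Bodlaender.
\newblock A linear-time algorithm for finding tree-decompositions of small treewidth.
\newblock {\em SIAM Journal on Computing}, 25(6):1305--1317, 1996.

\bibitem{karp}
Richard~M. Karp.
\newblock Reducibility among combinatorial problems.
\newblock In {\em Complexity of Computer Computations}, pages 85--103. Plenum Press, 1972.

\bibitem{cygan}
Marek Cygan, Fedor~V. Fomin, {\L}ukasz Kowalik, Daniel Lokshtanov, D\'aniel Marx, Marcin Pilipczuk, Micha{\l} Pilipczuk, and Saket Saurabh.
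\newblock {\em Parameterized Algorithms}.
\newblock Springer, 2015.

\bibitem{rs}
Neil Robertson and Paul~D. Seymour.
\newblock Graph minors. V. Excluding a planar graph.
\newblock {\em Journal of Combinatorial Theory, Series B}, 41(1):92--114, 1986.

\end{thebibliography}

\end{document}
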